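# Extra Work as Punishment: Rounds versus Efficiency in Collaborative Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative normal mean estimation, $m$ strategic agents pay for samples, may fabricate what they share, and cannot be paid. Chen, Zhu and Kandasamy gave a one-round mechanism whose social penalty is within a factor 2 of the optimum. We determine how far this factor can be lowered with $R$ rounds of data collection. We require Nash incentive compatibility in a strengthened form, under which deviations must also fail against increasingly flat normal priors. For each fixed $R$, as $m\to\infty$ with the efficient sample size per agent at least $m$, the best factor is
$$1+\Big(\frac14+o(1)\Big)\Big(\frac{2R}{\ln m}\Big)^{R}.$$
Our bounds extend to $R$ as large as a small multiple of $\ln m$. In the same setting, they show that $\Theta(\log m)$ rounds are necessary and sufficient for a factor $1+m^{-\Omega(1)}$. The mechanism punishes a suspicious agent by making her collect more data, which the others then use. The lower bound covers all randomized mechanisms and mixed equilibria, truthful or not.

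## 1 Introduction

Organizations that need the same statistic can save a great deal by dividing the work of collecting data. Each of them, however, would rather let the others collect and submit invented data herself. A mechanism without money must deter this by other means.

Chen, Zhu and Kandasamy [1] do so by degrading the data returned to an agent whose submission disagrees with the others. Honest agents sometimes disagree by chance, so the punishment is also carried out in equilibrium. What the punished agent loses, nobody gains. This waste is the source of the factor 2 in their guarantee.

A second round of collection makes another punishment available: the agent can be told to collect more data. This costs her just as a fine would. It also allows the mechanism to ask less of others, so little is wasted. But the extra data can be fabricated too. It needs its own check and its own punishment, and the last punishment in the chain must be wasteful. We find how small that waste can be.

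**Contributions.** (i) In §2, we extend the model of [1] to $R$ rounds. (ii) In §3, we give a mechanism based on extra work and a lower bound for all mechanisms. For each fixed $R$ they match, including the leading constant. (iii) In §4, we show that rounds with a fixed collection schedule do not give the same gain. We also show why the lower bound needs our strengthened incentive condition.

### 1.1 Summary of main results

**Formalism.** In each round an agent receives a message, collects a batch of any size, and submits anything she likes. Her penalty is her expected squared error plus sampling cost, maximized over the unknown mean. Incentive compatibility is proved in [1] by evaluating deviations under normal priors of growing variance. We take that sufficient condition as our definition and call it *diffuse NIC*.

**Theorems 1 and 2 (informal).** *Let $K=\frac{\ln m}{2R}$ exceed a large absolute constant. Some $R$-round mechanism is diffuse NIC with truthful submissions, is individually rational, and has social penalty within a factor*
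$$1+\tfrac14\,(K-3\ln K)^{-R}$$
*of the optimum. If the efficient sample size per agent is at least $m$, no diffuse NIC mechanism with $R$ rounds has a factor below*
$$1+\tfrac14\,(K+O(\ln K))^{-R}.$$

The excess over 1 is thus asymptotic to $1/(2\ln m)$ with one round, $4/\ln^2m$ with two, and $54/\ln^3m$ with three. For $R=1$, our mechanism belongs to the original model of [1].

**Proof techniques.** In the mechanism, a deviating agent's posterior stays normal, so her problem reduces to a one-dimensional dynamic program. For the lower bound, an agent collects one sample fewer than prescribed and simulates a full batch. Deterring this bounds each round's work by later work and final waste. We chain these bounds in the $L^{1+1/K}$ norm, which accounts for both the size and the rarity of punishments.

### 1.2 Related work

The closest work is [1]. Its factor 2 is the best published guarantee we know for identical costs and unrestricted strategies, and we know of no published lower bound there. We take two devices from it: revealing the validation data to the agent, and bounding maximum risk through normal priors. Clinton et al. [2] prove an $\Omega(\sqrt m)$ lower bound that relies on unequal costs. Clinton et al. [3] extend cross-checking beyond normal data. These mechanisms have one round of collection. Other work assumes truthful submissions [4] or uses payments [5].

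Several of our ingredients come from elsewhere. Rare, severe punishments for normal tail events are due to Mirrlees [6]. Using future play as a substitute for transfers is central to repeated games [7], and rates of convergence to efficiency are studied in [8, 9]. Our agents face a single estimation problem, and what they learn in one round helps them fabricate in the next. The deviation in our lower bound is sample amplification through a sufficient statistic [10]. One step uses the principle that few agents can each have much influence on a common outcome [11].

## 2 Problem Setup

There are $m$ agents. Each can draw independent samples from $\mathcal N(\mu,\sigma^2)$ at cost $c$ per sample. Only $\mu\in\mathbb R$ is unknown. The efficient sample size per agent is $n^\star=\sigma/\sqrt{cm}$, which we take to be an integer, as in [1].

**Units.** Call $n^\star$ samples a *block*. We rescale the data so that the mean of a block has variance 1, and we divide penalties by $cn^\star$. An agent who collects $T_i$ blocks and outputs $h_i$ then has loss
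$$\ell_i=T_i+m(h_i-\mu)^2 .$$
She may collect any whole number of samples, so $T_i$ is a multiple of $1/n^\star$.

**Mechanisms and strategies.** In each round $r=1,\dots,R$, the mechanism $M$ sends each agent a private message. The agent chooses a sample size, draws that many samples, and submits an arbitrary dataset. After round $R$, she receives an allocation and outputs an estimate. The mechanism sees only submissions. All choices are measurable functions of what the chooser has seen and of a private random seed.

**Penalties.** For a strategy profile $s$, define
$$p_i(M,s)=\sup_\mu\mathbb E_\mu[\ell_i],\qquad p_i^\nu(M,s)=\mathbb E_{\mu\sim\mathcal N(0,1/\nu)}\mathbb E_\mu[\ell_i].$$
The prior in $p_i^\nu$ carries as much information as $\nu$ blocks. An agent working alone has penalty at least $2\sqrt m$. If all agents collect one block and pool their data, each has penalty 2. No mechanism or profile has a lower average penalty; see (8).

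**Desiderata.** The designer recommends a profile $s^\star$.

1. *Diffuse Nash incentive compatibility (diffuse NIC).* For every $i$,
$$p_i(M,s^\star)\le\liminf_{\nu\to0}\ \inf_{s_i}\ p_i^\nu\big(M,(s_i,s^\star_{-i})\big).\tag{1}$$
2. *Individual rationality (IR).* For every $i$, $p_i(M,s^\star)\le2\sqrt m$.
3. *Efficiency.* The ratio $\mathrm{PR}(M,s^\star)=\frac1{2m}\sum_ip_i(M,s^\star)$ should be close to 1.

Since $p_i^\nu\le p_i$, condition (1) implies NIC as defined in [1]: no deviation lowers $p_i$. With several rounds, plain NIC has a loophole. An agent judged only at her worst $\mu$ is indifferent to unrewarded work at other values of $\mu$ (§4.2).

Throughout, $K=\frac{\ln m}{2R}$, so $m=e^{2KR}$. We assume $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

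## 3 Method and Results

The mechanism uses $B=\lfloor e^K\rfloor$, $\lambda=\lceil K\rceil$ and $\kappa=K-2\ln K$. An agent taking test $r$ should know $t_r$ blocks, of which $b_r$ are newly collected. She is checked against $v_r$ blocks. These sizes are
$$t_r=B^{r-1},\qquad v_r=\lambda t_r,\qquad b_1=1,\qquad b_r=t_r-t_{r-1}-v_{r-1}\quad(r\ge2).$$
An honest agent will fail test $r$ with probability
$$q_r=\frac1{\kappa B}\quad(r<R),\qquad q_R=\frac{(1+\lambda)t_R^2}{2\kappa m}\le e^{-2K}.$$
She therefore reaches round $r$ with probability $\pi_r=(\kappa B)^{-(r-1)}$. Her expected work is $\bar T=\sum_r\pi_rb_r\in[1,\frac\kappa{\kappa-1}]$.

Define $z_r$ by $2\bar\Phi(z_r)=q_r$, and set
$$\theta_r=z_r\sqrt{1/t_r+1/v_r},\qquad g=1+\sum_rv_r,\qquad J=\lfloor m/(g\bar T)\rfloor .$$
The parameters $\alpha_1,\dots,\alpha_R\in[0,1]$ are fixed in Lemma 7.

**Algorithm 1.**

1. Form $J$ groups of $g$ *workers*. The remaining agents are *exempt*. For each worker, partition her $g-1$ groupmates into panels of sizes $v_1,\dots,v_R$. Use the same pattern in every group. All workers start *active*.
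2. In round $r=1,\dots,R$, for each active worker $i$:
   - Request $b_r$ blocks. Let $y_{i,r}$ be the mean of her submission, or 0 if it is empty.
   - Let $Z_{i,r}$ be the average of the first-round reports $y_{i',1}$ over her $r$th panel. Compute her running mean
   $$a_{i,r}=\frac1{t_r}\Big(\sum_{j\le r}b_jy_{i,j}+\sum_{j<r}v_jZ_{i,j}\Big).$$
   - With probability $\alpha_r$, she fails exactly when $|a_{i,r}-Z_{i,r}|>\theta_r$. Otherwise, she fails according to an independent coin of bias $q_r$.
   - Tell her $Z_{i,r}$ and the verdict. If she passes, she becomes inactive.
3. For each group, let $N$ be the total number of blocks requested from the *other* groups. Let $\bar Y$ be the average of their reports, weighted by requested size. Workers who passed a test receive $(N,\bar Y)$. Workers who failed all $R$ tests receive nothing more. Exempt agents receive the pair computed for group 1.

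**Recommended strategies.** Under $s^\star$, an agent collects what is requested and submits it unchanged. Her estimate is the average of her batch means, the $Z_{i,r}$ she was shown, and $\bar Y$ if she receives it. Each is weighted by its number of blocks.

**Design choices.** Each failure multiplies the workload by about $e^K$, so the test can be placed far in the tail. There, reducing effort by a small fraction $\delta$ raises the failure probability by a fraction of about $K\delta$. One unit of work can thus be enforced by about $1/K$ units of expected later work.

The last punishment costs about $m/t_R$, which is about $e^{2K}t_R$, up to factors polynomial in $K$. Hence the last test is twice as sensitive, and the expected waste is about $\frac12K^{-R}$. Exempting an $O(1/K)$ fraction of the agents offsets the extra work. The groups ensure that nobody gains data by causing others to fail.

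**Theorem 1.** *Let $K\ge K_0$ and let $n^\star\ge1$ be any integer. There are $\alpha_1,\dots,\alpha_R$ for which Algorithm 1 is diffuse NIC and IR at $s^\star$, with*
$$\mathrm{PR}\le1+\tfrac14(K-3\ln K)^{-R}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge K_0$, $n^\star\ge m$ and $0<\nu\le1$. Let $M$ be any $R$-round mechanism, and let $s$ be a profile at which no agent can lower $p_i^\nu$ by more than $\eta=1/(m^4n^\star)$. Then*
$$\frac1{2m}\sum_ip_i^\nu(M,s)\ge1+\tfrac14(K+C\ln K)^{-R}.$$
*In particular, if $n^\star\ge m$, the same lower bound holds for $\mathrm{PR}(M,s^\star)$ whenever $(M,s^\star)$ is diffuse NIC.*

The last sentence follows by taking $\nu$ small in (1) and using $p_i^\nu\le p_i$. The first part also covers every Bayes–Nash equilibrium under a normal prior worth at most one block.

**Corollary 3.** *Let $m\to\infty$ with $n^\star\ge m$, and consider diffuse NIC mechanisms. For fixed $R$, the infimum of $\mathrm{PR}$ is $1+(\frac14+o(1))(2R/\ln m)^R$. A ratio $1+m^{-\Omega(1)}$ is attainable with $O(\log m)$ rounds and unattainable with $o(\log m)$ rounds.*

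*Proof.* The first claim is immediate from the two theorems. For the second, use Theorem 1 with $R=\lfloor\ln m/(2K_0)\rfloor$. If $R=o(\log m)$, then $K\to\infty$, and $(K+C\ln K)^{-R}=m^{-\ln(K+C\ln K)/(2K)}=m^{-o(1)}$. ∎

### 3.1 Proof sketches

**Theorem 1 (Appendix A).** An agent who has not greatly over-collected prefers passing to failing. She is most likely to pass when her running mean equals her posterior mean. The resulting bound on her loss is convex in the amount of data she holds. We choose $\alpha_r$ to place its minimum at $t_r$. This takes a fixed point, because the value of passing depends on the law of $N$.

**Theorem 2 (Appendix B).** Let $w_r$ be an agent's work in round $r$, let $\Lambda_r$ be her later work, and let $W$ be her avoidable estimation error. With $p=1+1/K$, the simulation deviation gives roughly
$$\|w_r\|_p\le\frac Ke\|\Lambda_r\|_p+\Big(\frac{2K}e\,m^{1/(2K)}\,\mathbb EW\Big)^{1/p}.$$
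The power of $m$ appears because an agent with $w_r$ blocks of her own is unlikely to suffer error much above $m/w_r$. Total work must be about 1, and $m^{1/(2K)}=e^R$. Iterating gives $1\lesssim2(K/e)^Re^R\,\mathbb EW$, so $\mathbb EW\gtrsim\frac12K^{-R}$.

## 4 Two Variations

Both results below are proved in Appendix C.

### 4.1 When the collection schedule is fixed

Extra rounds of messages alone do not change the order of the inefficiency.

**Proposition 4.** *Fix $R$, and let $m$ be large. Under the hypotheses of Theorem 2, suppose that every sample size under $s$ is deterministic. Then $\frac1{2m}\sum_ip_i^\nu\ge1+c_R/\ln m$ for a constant $c_R>0$.*

### 4.2 When only the maximum penalty must be stable

Theorem 2's bound on $\mathrm{PR}$ becomes false if (1) is weakened to plain NIC.

**Proposition 5.** *For large $m$, there is a two-round mechanism with a profile at which no agent can lower $p_i$ and $\mathrm{PR}=1+O(1/m)$. It never tests the submissions of $m-1$ of the agents.*

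In that mechanism, an agent who is told to work in round 2 would lose almost no accuracy by fabricating everything. She is willing to comply only because, at some distant value of $\mu$, her penalty would remain equally high. Condition (1) rules out such equilibria.

## 5 Conclusion

Sampling duties can partly replace money in data sharing. Under diffuse NIC with $n^\star\ge m$, and for fixed $R$, each added round lowers the optimal inefficiency by a factor of order $\log m$. Our results concern large $m$, and we have not optimized $K_0$. We leave open the optimal ratio for $R\gg\log m$ and for small $n^\star$.

## Appendix A: Proof of Theorem 1

Note that $g\le3Ke^{K(R-1)}\le\sqrt m$.

### A.1 Honest play

Suppose a group follows $s^\star$, and imagine that worker $i$ draws all $R$ batches in advance. The variables $y_{i,1},Z_{i,1},y_{i,2},Z_{i,2},\dots$ are independent normals with mean $\mu$. Differences among such variables are independent of their precision-weighted mean.

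It follows that the statistics $a_{i,r}-Z_{i,r}\sim\mathcal N(0,1/t_r+1/v_r)$ are independent. The first $r$ of them are also independent of the weighted mean of the $t_r+v_r$ blocks she knows after test $r$. In particular, on reaching test $r$ she fails with probability $q_r$, for every $\mu$ and $\alpha$.

**Lemma 6.** *Fix a group, and suppose all workers outside it follow $s^\star$. Given $\mu$, its pair $(N,\bar Y)$ is independent of the play inside the group. The law of $N$ does not depend on $\mu$, and $\bar Y\mid N\sim\mathcal N(\mu,1/N)$. Moreover,*
$$N\ge m/2,\qquad\mathbb E[m/N]\le1+\kappa^{-R}/K .$$

*Proof.* Groups do not interact before the final allocation, which gives the independence.

Condition on the mechanism's coins, and fix a possible list of verdicts outside the group. This list determines which batches are collected. The event that it occurs depends only on differences among the means of those batches. So the event is independent of their weighted mean, and its probability does not depend on $\mu$. This proves the distributional claims.

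Next, $N\ge(J-1)g\ge m/\bar T-2g\ge m/2$, and $\mathbb EN=(J-1)g\bar T\in[m-4g,m]$. A worker who stops in round $r$ has collected at most $t_r$ blocks, so
$$\mathbb ET_i^2\le\sum_r\pi_rt_r^2\le2(B/\kappa)^{R-1}.$$
Independence across groups gives $\operatorname{Var}N\le Jg^2\,\mathbb ET_i^2\le2mg(B/\kappa)^{R-1}$. Using the identity $\frac mN=1+\frac{m-N}m+\frac{(m-N)^2}{mN}$, we get
$$\mathbb E\frac mN-1\le\frac{36g}m+\frac{4g}m\Big(\frac B\kappa\Big)^{R-1}\le\big(108Ke^{-K}+12K^2e^{-2K}\big)\kappa^{-R}\le\frac{\kappa^{-R}}K.\qquad∎$$

Let $f(u)=\mathbb E[m/(u+N)]$. This is the error of an agent who knows $u$ blocks and receives $(N,\bar Y)$. The function $f$ is convex, with $0<f\le2$ and $-4/m\le f'<0$.

Set $V_{R+1}(u)=m/u$. For $r=R,\dots,1$, define
$$U_r=t_r+(1-q_r)f(t_r+v_r)+q_rV_{r+1}(t_r+v_r),\qquad V_r(u)=U_r-u .$$
By the independence statements above, an honest worker entering round $r$ has expected remaining loss $V_r(t_r-b_r)$. So, for every $\mu$, a worker's expected loss is $U_1$. An exempt agent's is $f(0)$.

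Backward induction gives
$$t_r\le U_r\le4t_r .\tag{2}$$
Indeed, $q_RV_{R+1}(t_R+v_R)=t_R/(2\kappa)$, and for $r<R$ we have $0\le q_rV_{r+1}(t_r+v_r)\le4t_r/\kappa$.

### A.2 Choice of $\alpha$

For $u>0$, define
$$Q_r(u)=(1-\alpha_r)q_r+2\alpha_r\bar\Phi\Big(\theta_r\sqrt{\tfrac{uv_r}{u+v_r}}\Big),$$
$$D_r(u)=V_{r+1}(u+v_r)-f(u+v_r),\qquad F_r(u)=u+f(u+v_r)+Q_r(u)D_r(u).$$
Then $Q_r(t_r)=q_r$ and $F_r(t_r)=U_r$.

**Lemma 7.** *There is $\alpha\in[0,1]^R$ such that $D_r(u)\ge0$ and $F_r(u)\ge U_r$ for all $r$ and all $u\in(0,4t_r]$.*

*Proof. Convexity.* For $r<R$, (2) gives $D_r(u)\ge(B-4-\lambda)t_r-2\ge0$ on this interval, and $D_r'=-1-f'\le0$. For $r=R$, both $D_r\ge0$ and $D_r'\le0$ follow by comparing $m/u$ with $m/(u+N)$.

The map $\omega\mapsto\bar\Phi(\theta_r\sqrt\omega)$ is convex and decreasing, and $uv_r/(u+v_r)$ is concave and increasing. So $Q_r$ is convex and nonincreasing. Therefore
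$$F_r''=Q_r''D_r+2Q_r'D_r'+Q_rV_{r+1}''+(1-Q_r)f''\ge0 .\tag{3}$$

*First-order condition.* Differentiation gives $F_r'(t_r)=\beta_r-\alpha_rd_r$, where
$$\beta_r=1+(1-q_r)f'(t_r+v_r)+q_rV_{r+1}'(t_r+v_r),\qquad d_r=\frac{\lambda}{1+\lambda}\,z_r\varphi(z_r)\,\frac{D_r(t_r)}{t_r}.\tag{4}$$
The last term of $\beta_r$ equals $-q_r$ for $r<R$ and $-1/(2\kappa(1+\lambda))$ for $r=R$. Hence $0<\beta_r\le1$.

We claim that $d_r\ge1$. Suppose $2\bar\Phi(z)=q\le e^{-4\pi}$, so that $z\ge1$. The standard bounds $\varphi(z)/z\le q\le2\varphi(z)/z$ and $q\le e^{-z^2/2}$ give
$$z\varphi(z)\ge q\,z^2/2\ge q\big(\ln\tfrac1q-\ln(z\sqrt{2\pi})\big)\ge q\big(\ln\tfrac1q-\ln\ln\tfrac1q\big).\tag{5}$$
For $r<R$, we have $\ln(1/q_r)\ge K$ and
$$\frac{q_rD_r(t_r)}{t_r}\ge\frac{B-\lambda-3}{\kappa B}\ge\frac{1-1/K}\kappa .$$
For $r=R$, we have $\ln(1/q_R)\ge2K$ and
$$\frac{q_RD_R(t_R)}{t_R}\ge\frac1{2\kappa}-2q_R\ge\frac{1-1/K}{2\kappa}.$$
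In both cases, (5) yields $d_r\ge(1-1/K)^2(K-\ln K)/\kappa\ge1$.

*Fixed point.* These bounds hold for every $\alpha$. The variable $N$ takes finitely many values, with probabilities that are polynomials in $\alpha$. So $\alpha\mapsto(\beta_r/d_r)_r$ is a continuous map of $[0,1]^R$ into itself, and Brouwer's theorem gives a fixed point. At that point $F_r'(t_r)=0$ for all $r$, and (3) finishes the proof. ∎

### A.3 Incentive compatibility

Let $\mu\sim\mathcal N(0,1/\nu)$. Let worker $i$ play arbitrarily while the others follow $s^\star$.

Her panels are disjoint, and she cannot affect their first-round reports. Given her own reports and $Z_{i,r}$, a verdict says nothing more about $\mu$. So her posterior is always normal. Before the final allocation, its precision is $\nu$ plus the number of blocks she has collected or been shown.

Suppose she has passed and has precision $u_0$. If she goes on to reach a possibly random precision $u$, Lemma 6 shows that her expected remaining loss is at least
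$$\mathbb E[u-u_0+f(u)]\ge f(u_0).\tag{6}$$

We claim that if she enters round $r$ active with precision $u_0$, her expected remaining loss is at least $V_r(u_0)$. Here $r=R+1$ means that she failed every test. In that case the bound is $m$ times her posterior variance.

For $r\le R$, suppose she raises her precision to $u$ in round $r$. If $u>4t_r$, her sampling cost alone exceeds $U_r-u_0$, by (2). Otherwise, given her information, $Z_{i,r}$ is normal with variance $1/u+1/v_r$. An interval of length $2\theta_r$ has the largest probability when it is centered at the mean. So she fails with probability at least $Q_r(u)$, whatever she submits. By (6), induction and Lemma 7, her expected remaining loss is at least
$$u-u_0+f(u+v_r)+Q_r(u)D_r(u)=F_r(u)-u_0\ge V_r(u_0).$$
This proves the claim.

Thus every strategy of a worker has $p_i^\nu\ge U_1-\nu$. As in (6), every strategy of an exempt agent has $p_i^\nu\ge f(\nu)\ge f(0)-\nu$. In both cases,
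$$\inf_{s_i}p_i^\nu\big(M,(s_i,s_{-i}^\star)\big)\ge p_i(M,s^\star)-\nu,\tag{7}$$
which implies (1).

### A.4 Individual rationality and efficiency

By (2), every penalty is at most $4\le2\sqrt m$.

Expected work per agent is $Jg\bar T/m\le1$. An agent who receives $(N,\bar Y)$ has expected error at most $f(0)$. Failing all tests adds at most
$$\pi_Rq_R\frac m{(1+\lambda)t_R}=\frac{\pi_Rt_R}{2\kappa}=\frac12\kappa^{-R}$$
to her expected loss. By Lemma 6,
$$\mathrm{PR}-1\le\tfrac14\kappa^{-R}(1+2/K)\le\tfrac14(K-3\ln K)^{-R}.\qquad∎$$

## Appendix B: Proof of Theorem 2

All expectations are under the prior $\mathcal N(0,1/\nu)$ and the profile $s$. We may assume that the average penalty is at most $5/2$. We may also assume that each $h_i$ is agent $i$'s posterior mean. This change does not raise her penalty and affects nobody else, so the hypothesis on deviations still holds. All moments of $h_i-\mu$ are then finite.

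We usually suppress the index $i$. Conditional statements hold for each agent. We write $\overline{\mathbb E}X=\frac1m\sum_i\mathbb EX_i$ and $\|X\|_t=(\overline{\mathbb E}|X|^t)^{1/t}$, and we set
$$p=1+\frac1K,\qquad\tilde p=1+\frac1{2K},\qquad\delta=m^{-1/4}.$$

### Step 1: Accounting for waste

Let $\mathcal F$ be generated by all seeds and all collected data, and put $x=(\nu+\sum_iT_i)/m$. Each sample size is a function of the seeds and earlier data. So the posterior of $\mu$ given $\mathcal F$ is $\mathcal N(\hat\mu,1/(mx))$ for some $\hat\mu$. It follows that
$$\overline{\mathbb E}\ell=2-\frac\nu m+\Delta,\qquad\Delta:=\mathbb E\frac{(x-1)^2}x+\overline{\mathbb E}\,m(h-\hat\mu)^2\ge0.\tag{8}$$
Our assumption gives $\Delta\le1$.

Split the error as $m(h-\mu)^2=W+G+\Xi$, where
$$W=m(h-\hat\mu)^2\mathbf 1_{x\ge\delta}+m(h-\mu)^2\mathbf 1_{x<\delta},$$
$$G=m(\hat\mu-\mu)^2\mathbf 1_{x\ge\delta},\qquad\Xi=2m(h-\hat\mu)(\hat\mu-\mu)\mathbf 1_{x\ge\delta}.$$
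The term $G$ is common to all agents.

Let $\Delta_1=\mathbb E[(x-1)^2/x;\,x\ge\delta]$. Since $\mathbb EW=\mathbb E\,m(h-\hat\mu)^2+\mathbb E[1/x;\,x<\delta]$, we have
$$\Delta\ge(1-\delta)^2\,\overline{\mathbb E}W+\Delta_1 .\tag{9}$$
Also, $\Pr(x<\delta)\le\delta\Delta/(1-\delta)^2$. By Cauchy–Schwarz, $\mathbb E[(1-x)_+;\,x\ge\delta]\le\sqrt{\Delta_1}$. Therefore
$$\overline{\mathbb E}T=\mathbb Ex-\nu/m\ge1-\sqrt{\Delta_1}-O(\delta).\tag{10}$$

### Step 2: Removing very large batches

Let $k_r$ be the number of samples the agent draws in round $r$. Let $\mathcal H_r$ be her information when she chooses $k_r$, including her seed. Define
$$w_r=\frac{k_r}{n^\star}\,\mathbf 1\{k_1,\dots,k_r\le4mn^\star\},\qquad\Lambda_r=\sum_{j>r}w_j .$$
Let $\mathcal E$ be the event that some batch exceeds $4m$ blocks.

Consider the following *exit rule*. When her strategy first prescribes such a batch, the agent instead draws $m$ blocks, adopts their mean as her estimate, and collects nothing more. Her expected loss from that point is $m+1\le2m$. On $\mathcal E$ she avoids work $T-\Lambda_0>4m$, so the rule gains at least $\frac12\mathbb E[T-\Lambda_0]$. Hence
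$$\mathbb E[T-\Lambda_0]\le2\eta,\qquad\Pr(\mathcal E)\le\eta/(2m).\tag{11}$$
Put $\ell'=\Lambda_0+2m\mathbf 1_{\mathcal E}+m(h-\mu)^2$. Then $\ell'\le\ell$ pointwise.

### Step 3: Saving one sample

Let $\bar X_r$ be the mean of batch $r$, and put $\xi_r=\sqrt{k_r/n^\star}\,(\bar X_r-\mu)$, with $\xi_r=0$ if $k_r=0$. When $k_r>0$, this variable is standard normal given $\mu$, the seeds and all earlier batches.

An agent can imitate a batch of $k\ge2$ samples with $k-1$. She draws $k-1$ real samples, generates $k$ centered normal variables with the known sample variance, and shifts these to have the same mean as the real samples. The residuals of the synthetic batch have the correct law and are independent of its mean. Its standardized mean $\xi$ has variance $k/(k-1)$. So its density with respect to a real batch is
$$L_k(\xi)=\sqrt{1-1/k}\;e^{\xi^2/(2k)}.$$

Let $\mathcal A_r=\{w_r\ge m^{-1/2}\}\in\mathcal H_r$. On this event $k_r\ge\sqrt m\ge e^K$, because $n^\star\ge m$. Define
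$$\psi_r=k_r\big(L_{k_r}(\xi_r)-1\big)\mathbf 1_{\mathcal A_r}.$$
It has mean zero given $\mu$, the seeds and all earlier batches.

We have $-1\le k(L_k(\xi)-1)\le\frac{\xi^2}2e^{\xi^2/(2k)}$. For standard normal $\xi$ and $1\le t<k$,
$$\mathbb E\Big[\Big(\frac{\xi^2}2e^{\xi^2/(2k)}\Big)^t\Big]=\frac{\Gamma(t+\frac12)}{\sqrt\pi}\Big(1-\frac tk\Big)^{-t-1/2}.$$
Stirling's formula gives $\Gamma(t+\frac12)=O((t/e)^t)$. Hence
$$\mathbb E\big[|\psi_r|^t\mid\mathcal H_r\big]^{1/t}\le t/e+O(1)\qquad(1\le t\le2K+1).\tag{12}$$

Take any $\mathcal D\in\mathcal H_r$ with $\mathcal D\subseteq\mathcal A_r$, and consider this deviation. On $\mathcal D$, the agent uses a synthetic batch in round $r$. She then follows her strategy as if the batch were real. She also applies the exit rule throughout.

Without the exit rule, the resulting play, with the synthetic batch in place of the real one, has density $1+\mathbf 1_{\mathcal D}\psi_r/k_r$ with respect to the original play. With the exit rule, her expected loss is therefore at most
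$$\mathbb E\big[(1+\mathbf 1_{\mathcal D}\psi_r/k_r)\,\ell'\big]-\Pr(\mathcal D)/n^\star .$$
By hypothesis, that loss is at least $\mathbb E\ell-\eta\ge\mathbb E\ell'-\eta$. Since $1/n^\star=w_r/k_r$ on $\mathcal D$,
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal D}}{k_r}\big(w_r-\mathbb E[\psi_r\ell'\mid\mathcal H_r]\big)\Big]\le\eta .$$

Let $\zeta_r=\big(w_r-\mathbb E[\psi_r\ell'\mid\mathcal H_r]_+\big)_+\mathbf 1_{\mathcal A_r}$, and choose $\mathcal D=\{\zeta_r>0\}$. Then $\mathbb E\zeta_r\le4mn^\star\eta=4m^{-3}$. As $\zeta_r\le4m$, we get $\|\zeta_r\|_2\le4/m$, and
$$w_r\le\mathbb E[\psi_r\ell'\mid\mathcal H_r]_++\zeta_r+m^{-1/2}.\tag{13}$$

### Step 4: What can deter the deviation

We bound the contribution to (13) of each part of
$$\ell'=\sum_{j\le r}w_j+\Lambda_r+W+2m\mathbf 1_{\mathcal E}+G+\Xi .$$

*Work already chosen.* The sum $\sum_{j\le r}w_j$ is $\mathcal H_r$-measurable, so it contributes zero.

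*Later work and waste.* The conjugate exponents of $p$ and $\tilde p$ are $K+1$ and $2K+1$. By Hölder's inequality and (12), these two parts contribute at most
$$\Big(\frac Ke+O(1)\Big)\mathbb E[\Lambda_r^p\mid\mathcal H_r]^{1/p}+\Big(\frac{2K}e+O(1)\Big)\widetilde W_r,\qquad\widetilde W_r:=\mathbf 1_{\mathcal A_r}\,\mathbb E[W^{\tilde p}\mid\mathcal H_r]^{1/\tilde p}.$$

*Exit.* By (11), (12) and Cauchy–Schwarz, the contribution of $2m\mathbf 1_{\mathcal E}$ has $\|\cdot\|_2$ norm $O(1/m)$.

*Common error.* This part covers threats to make the other agents collect less. Put $\chi_{i,r}=\mathbb E[\psi_{i,r}G\mid\mathcal H_{i,r}]$.

Given $\mu$, the seeds and all earlier rounds, the variables $\psi_{1,r},\dots,\psi_{m,r}$ are independent and centered, and the $\chi_{i,r}$ are fixed. So the products $\chi_{i,r}\psi_{i,r}$ are orthogonal. By (12),
$$\sum_i\mathbb E\chi_{i,r}^2=\mathbb E\Big[G\sum_i\chi_{i,r}\psi_{i,r}\Big]\le O(1)\,(\mathbb EG^2)^{1/2}\Big(\sum_i\mathbb E\chi_{i,r}^2\Big)^{1/2}.$$
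Now $\mathbb EG^2=3\,\mathbb E[x^{-2};\,x\ge\delta]\le3\sqrt m$. Averaging over agents gives $\|\chi_r\|_2=O(\delta)$.

*Cross term.* Given $\mathcal F$, the variable $\hat\mu-\mu$ is centered normal with variance $1/(mx)$. On $\mathcal A_r$, $\xi_r$ equals $\sqrt{w_r}(\hat\mu-\mu)$ plus an $\mathcal F$-measurable term. Its conditional variance is at most 1, so Gaussian integration by parts applies. Using $kL_k'(\xi)=\xi L_k(\xi)$, we obtain on $\mathcal A_r$
$$\mathbb E[\psi_r\Xi\mid\mathcal F]=\mathbf 1_{x\ge\delta}\,\frac{2(h-\hat\mu)\sqrt{w_r}}x\,\mathbb E[\xi_rL_{k_r}(\xi_r)\mid\mathcal F].$$
On $\{x\ge\delta\}$ we have $|h-\hat\mu|/x\le\delta\sqrt W$. On $\mathcal A_r$ we have $\mathbb E[\xi_r^2L_{k_r}(\xi_r)^2\mid\mathcal H_r]\le(1-2/k_r)^{-3/2}=O(1)$. By Cauchy–Schwarz,
$$|\mathbb E[\psi_r\Xi\mid\mathcal H_r]|\le O(\delta)\,\mathbf 1_{\mathcal A_r}\sqrt{w_r\,\mathbb E[W\mid\mathcal H_r]}\le O(\delta)\,(w_r+\widetilde W_r).$$

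Insert these bounds in (13), and move $O(\delta)w_r$ to the left. Since $\delta K=O(1)$, there is $\gamma=K/e+O(1)$ such that
$$w_r\le\gamma\,\mathbb E[\Lambda_r^p\mid\mathcal H_r]^{1/p}+\min\{w_r,\,2\gamma\widetilde W_r\}+\epsilon_r,\qquad\epsilon_r\ge0,\quad\|\epsilon_r\|_2=O(\delta).\tag{14}$$
We may take the minimum with $w_r$ because all terms on the right are nonnegative.

### Step 5: Own data limits the punishment

Let $Y=Ww_r/m$, and let $\mathcal H$ be the agent's final information. On $\{w_r>0\}$,
$$\sqrt{w_r}(\bar X_r-h)=\mathbb E[\xi_r\mid\mathcal H],\qquad\sqrt{w_r}(\bar X_r-\hat\mu)=\mathbb E[\xi_r\mid\mathcal F].$$
So $\sqrt Y\le|\mathbb E[\xi_r\mid\mathcal H]|+|\mathbb E[\xi_r\mid\mathcal F]|+|\xi_r|$. By Jensen's inequality, $\mathbb Ee^{Y/36}\le\mathbb Ee^{\xi_r^2/4}\le\sqrt2$.

On $\mathcal A_r$ we have $W\le m^{3/2}Y$. Hence
$$\mathbb E\big[W(mY)^{1/(2K)};\ \mathcal A_r,\ Y>360\ln m\big]\le m^2\,\mathbb E[Y^2;\,Y>360\ln m]=O(m^{-3}).$$
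For $a,b\ge0$ we have $\min\{a,b\}^p\le a^{1/(2K)}b^{\tilde p}$. Since $w_r$ is $\mathcal H_r$-measurable,
$$\big\|\min\{w_r,2\gamma\widetilde W_r\}\big\|_p^p\le(2\gamma)^{\tilde p}\,\overline{\mathbb E}\big[W(mY)^{1/(2K)};\,\mathcal A_r\big]\le S^p,$$
where
$$S^p:=(2\gamma)^{\tilde p}\,(360\,m\ln m)^{1/(2K)}\Big(\overline{\mathbb E}W+\frac1m\Big).\tag{15}$$
Taking norms in (14) now gives
$$\|w_r\|_p\le\gamma\|\Lambda_r\|_p+S+O(\delta).\tag{16}$$

### Step 6: Chaining the rounds

We have $\Lambda_R=0$ and $\Lambda_{r-1}=w_r+\Lambda_r$. Iterating (16),
$$\|\Lambda_0\|_p\le\gamma^{-1}(1+\gamma)^R\big(S+O(\delta)\big).$$
Here $(1+\gamma)^R\delta\le(Ke^{-K/2})^R=O(1/K)$. By (10) and (11), $\|\Lambda_0\|_p\ge\overline{\mathbb E}\Lambda_0\ge1-\sqrt{\Delta_1}-O(\delta)$. Thus
$$\gamma^{-1}(1+\gamma)^RS\ge1-\sqrt{\Delta_1}-O(1/K).$$
If $y,t\ge0$ and $y\ge1-t$, then $y^p\ge1-2t$. With (15), this gives
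$$\overline{\mathbb E}W+\frac1m\ge\rho\big(1-2\sqrt{\Delta_1}-O(1/K)\big),$$
where
$$\rho^{-1}=\gamma^{-p}(1+\gamma)^{Rp}(2\gamma)^{\tilde p}(360\,m\ln m)^{1/(2K)}.$$

Substituting $\gamma=K/e+O(1)$ and $\ln m=2KR$,
$$\ln\rho^{-1}=R(\ln K-1)+\ln2+R+O\Big(\frac{R\ln K}K\Big).$$
So $\rho=\frac12K^{-R}\exp(O(R\ln K/K))$. In particular, $\rho=O(1/K)$ and $1/m=O(\rho/K)$.

Finally, use (8), (9) and $\Delta_1-2\rho\sqrt{\Delta_1}\ge-\rho^2$:
$$\overline{\mathbb E}\ell-2\ge\rho\big(1-O(1/K)\big)-\rho^2-\frac2m\ge\rho\big(1-O(1/K)\big)\ge\frac12(K+C\ln K)^{-R}.$$
Dividing by 2 proves the theorem. ∎

## Appendix C: Proofs for Section 4

**Proof of Proposition 4.** Steps 1–5 of Appendix B use only $K_0\le K\le\frac12\ln m$. Run them with $K=\frac12\ln m$.

Each $\Lambda_r$ is now a constant, so $\mathbb E[\psi_r\Lambda_r\mid\mathcal H_r]=0$. The first term on the right of (16) disappears, and summing over rounds gives
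$$1-\sqrt\Delta-O(\delta)\le R\,(S+O(\delta)).$$
For large $m$, either $\Delta\ge\frac14$ or $S\ge\frac1{4R}$. By (9) and (15), $S^p=O(\ln m)(\Delta+1/m)$. In both cases $\Delta=\Omega(1/(R^2\ln m))$, and (8) finishes the proof. ∎

**Proof of Proposition 5.** Partition $\mathbb R$ into measurable sets $I_2,\dots,I_m$, each containing arbitrarily long intervals. Put $P=1+\frac m{m-2}$.

In round 1, agent 1 collects one block and submits it. Let $y$ be its mean. The agent $i$ with $y\in I_i$ is told only that she is excused. In round 2, the other $m-2$ agents each collect one block and receive the pooled mean of these blocks. The excused agent receives that mean plus independent normal noise, for a total variance of $P/m$. Each of the agents $2,\dots,m$ outputs what she receives, so her expected loss is $P$ at every $\mu$.

*Agents $i\ge2$.* Choose an interval of length $2L$ so deep inside $I_i$ that, for every $\mu$ in it, agent $i$ is excused with probability at least $1-1/L$. Given $\mu$, this event is independent of her own samples and of the signal she gets when excused.

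Consider any strategy in the game where she is always excused. By Wald's identities, her observations have Fisher information $\mathbb E_\mu T_i+m/P$. The van Trees inequality [12] bounds the Bayes squared error below by the reciprocal of the average Fisher information plus the prior's information. The squared-cosine prior on our interval has information $\pi^2/L^2$. So, if $u$ is her average work and $m\ge P^2$, her Bayes loss in that game is at least
$$u+\frac m{u+m/P+\pi^2/L^2}\ge P-\frac{\pi^2}{L^2}.$$
Her maximum penalty in the real game is therefore at least $(1-1/L)(P-\pi^2/L^2)$. Letting $L\to\infty$ shows that she cannot improve on $P$.

*Agent 1.* After round 2, reveal to her the mean $Z$ of one second-round block. Give her the mean of the other $m-3$ blocks exactly when $|y-Z|\le z\sqrt2$.

This is the final test of Appendix A with $t=v=\alpha=1$, $q=2\bar\Phi(z)$ and $f(u)=m/(u+m-3)$. The corresponding function $F$ is convex on $(0,\infty)$ by (3). By (4),
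$$F'(1)=\beta-\tfrac12z\varphi(z)D(1),\qquad\beta\le1,\quad D(1)=m/2-f(2).$$
For large $m$, this is negative at $z=1$ and positive as $z\to\infty$. Choose a root $z\ge1$. As in A.3, any deviation has Bayes loss at least $F(1)-\nu$. Honest play has loss $F(1)=1+f(2)+qD(1)$ at every $\mu$, so it is a best response. Since $qD(1)\le2z\varphi(z)D(1)\le4$, we have $F(1)\le7$.

Hence $\mathrm{PR}\le\frac{(m-1)P+7}{2m}=1+O(1/m)$. ∎
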